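\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\train{{\mathrm{train}}}
\def\test{{\mathrm{test}}}
\def\MAP{{\mathrm{MAP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Arbitrary Priors and Many Outputs: A Sharp Threshold for\\ Gaussian Universality in Teacher--Student Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Gaussian prior, the risks of maximum a posteriori (MAP) regression depend on the data only through their covariance, whatever the number $q$ of outputs. For general priors, existing universality theorems keep $q$ fixed. We find how large $q$ can be. The sample size is proportional to the dimension $d$, and the data are Lipschitz images of Gaussian vectors, or limits of such images. If $q=o(d)$, then for \emph{every} prior on the $d\times q$ weights, convex or not, the optimal MAP objective and the mutual information are those of Gaussian data with the same covariance. For strongly log-concave priors, so are the law of the estimator and its training and test risks. Projections of the data need not be Gaussian. The threshold is sharp: for random sign data, universality over all priors holds if and only if $q=o(d)$. The method also gives a necessary and sufficient condition for universality with general Lipschitz losses, which covers fully trained networks of any width $o(d)$.
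\end{abstract}

\noindent\textbf{Index Terms:} Gaussian universality, priors in learning, multi-output regression, random matrices

\section{Introduction}

Tiomoko and Schnoor \cite{TS} computed the training and test risks of MAP regression with $q$ outputs, concentrated data, and a Gaussian prior centered at a guess. Their formulas involve the data law only through its covariance. This holds for every $q$, because a Gaussian prior of this kind decouples the outputs and reduces the problem to a resolvent \cite{LC,Seddik}. Priors that encode shared sparsity, low rank, quantization or a pretrained generative model have no resolvent, and most of them couple the outputs. Exact results for non-Gaussian priors are usually derived for Gaussian data \cite{TAH,BKMMZ}. We ask when they remain valid for realistic data.

Such universality is known for designs with independent entries \cite{KM,OT,HS}, and for convex problems with various dependent designs \cite{ASH,HL,DSL,KS}. The closest result is due to Montanari and Saeed \cite{MS}. It allows non-convex problems with a fixed number of outputs or hidden units, provided the relevant projections of the data are asymptotically Gaussian. When they are not, a Gaussian model with a non-Gaussian correction has been established for quadratic-scale random features \cite{Wen} and studied for convex problems \cite{YLTL,ZLTL}. Both \cite{Wen} and \cite{YLTL} observe that the square loss is insensitive to this correction. To our knowledge, no earlier theorem treats general priors with a growing number of outputs. We prove the following.

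\begin{enumerate}
\item \textbf{Every prior, up to $o(d)$ outputs.} Least squares is universal, uniformly over all priors, whenever $q=o(d)$ (Theorem~\ref{thm:main}). We assume no convexity, separability or continuity of the prior, and no central limit theorem for projections.
\item \textbf{A sharp threshold.} Universality fails once a sample can be described with $O(q)$ bits (Theorem~\ref{thm:fail}). This happens at $q\asymp d$ for random signs, and much earlier for some other data that obey the Marchenko--Pastur law.
\item \textbf{General losses at growing width.} For Lipschitz losses and width $o(d)$, the worst gap between the real and Gaussian training problems matches, within a factor two, the non-Gaussianity of the worst fixed projection (Theorem~\ref{thm:loss}). For our data class, this extends the criterion of \cite{MS} from width $O(1)$ to width $o(d)$.
\end{enumerate}

The difficulty is that one sample reweights the posterior by a factor $e^{\Theta(q)}$, so expansions in finitely many replicas, as in \cite{MS}, lose control when $q$ grows. We only use the fact that the weights carry $O(q)$ bits about each sample. We split the law of the estimator into sub-Gaussian pieces, and move the data to Gaussian data while adjusting the prior to keep each piece fixed. Along this path, $o(d)$ bits are too few to align the weights with the non-Gaussian part of a sample.

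\section{Assumptions and Setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letter $I(\cdot\,;\cdot)$ denotes mutual information. We observe $n$ i.i.d.\ pairs
\[
y_i=\Theta_\star^\top x_i+\varepsilon_i\in\R^q,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_q),
\]
where $x_i\in\R^d$ is centered with covariance $\Sigma$ and is independent of $\varepsilon_i$. They form the rows of $X\in\R^{n\times d}$ and $Y\in\R^{n\times q}$. The \emph{Gaussian model} replaces $x$ by $g\sim\mathcal N(0,\Sigma)$ and $X$ by $G$. The constants $\sigma\ge0$ and $R>0$ are fixed.

\begin{definition}[Risks and MAP value]
Set
\[
\cR^x_\train(\Theta)=\frac{\|Y-X\Theta\|_F^2}{nq},\qquad
\cR_\test(\Theta)=\sigma^2+\frac{\|\Sigma^{1/2}(\Theta-\Theta_\star)\|_F^2}{q},
\]
and $\cB=\{\Theta:\|\Theta-\Theta_\star\|_F^2\le R^2q\}$. A \emph{prior penalty} is any $\rho:\cB\to\R\cup\{+\infty\}$ that is bounded below and finite somewhere. Its MAP value is
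\[
\cE_x(\rho)=\inf_{\Theta\in\cB}\big\{\cR^x_\train(\Theta)+\rho(\Theta)\big\},
\]
and $\Theta^x_\MAP$ denotes a minimizer. The same symbols with $g$ refer to the Gaussian model.
\end{definition}

The set $\cB$ only requires a bounded error per output. The prior of \cite{TS} is $\rho(\Theta)=\lambda\|\Theta-\Theta_0\|_F^2/q$.

Call a centered random vector \emph{$L$-generated} if it has the law of $\varphi(w)$, where $\varphi$ is $L$-Lipschitz and $w$ is a standard Gaussian vector of any dimension.

\begin{assumption}[Generated data]\label{as:data}
For each $\eta>0$ there is $L$ such that, for all large $d$, $x$ can be coupled with an $L$-generated vector $x'$ so that $n$ independent copies of the pair satisfy $\E\|X-X'\|^2\le\eta^2n$.
\end{assumption}

This covers the examples given in \cite{TS}: Gaussian and spherical vectors and their Lipschitz images, such as outputs of generative networks. It covers strongly log-concave laws \cite{Caf}. It also covers i.i.d.\ coordinates from any fixed law with four moments: approximate the quantile map in $L^4$ by a Lipschitz map and apply Seginer's bound \cite{Seg} to the difference.

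\begin{assumption}[Proportional regime]\label{as:prop}
$d,n\to\infty$ with $d/n\to c\in(0,\infty)$.
\end{assumption}

\section{Main Results}

\begin{theorem}[Universality for all priors]\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:prop}, if $q=o(d)$, then
\[
\sup_{\Theta_\star,\,\rho}\ \E\,\big|\cE_x(\rho)-\E\,\cE_g(\rho)\big|\longrightarrow0 .
\]
\end{theorem}

Uniformity in $\rho$ turns this into statements about estimators and posteriors.

\begin{corollary}\label{cor}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[(a)] Any estimator $\widehat\Theta\in\cB$ can be coupled with a Gaussian data set so that $\E\cR^g_\train(\widehat\Theta)\le\E\cR^x_\train(\widehat\Theta)+o(1)$. The same holds with $x$ and $g$ exchanged. In particular, a MAP estimator for either model has the law of an approximate MAP estimator for the other, with expected excess objective $o(1)$.
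\item[(b)] Suppose $\rho$ is lower semicontinuous and $\rho(\Theta)-\lambda\|\Theta\|_F^2/q$ is convex, for a fixed $\lambda>0$. Then there is a coupling with $\E\|\Theta^x_\MAP-\Theta^g_\MAP\|_F^2=o(q)$. The expected training risks of the two estimators differ by $o(1)$, as do their expected test risks.
\item[(c)] Let $\sigma>0$, and draw $\Theta_\star$ from any law $\pi$ on $\{\|\Theta\|_F^2\le R^2q\}$. Then $I(\Theta_\star;Y\mid X)$ differs from its value in the Gaussian model by $o(nq)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of the corollary]
(a) By Kantorovich duality, the least value of $\E\cR^g_\train(\widehat\Theta)$ over couplings is the supremum of $\E\cE_g(\rho)-\E\rho(\widehat\Theta)$ over continuous $\rho$. Replace $\cE_g$ by $\cE_x$ using Theorem~\ref{thm:main}, and note that $\cE_x(\rho)-\rho(\widehat\Theta)\le\cR^x_\train(\widehat\Theta)$.

(b) The Gaussian objective exceeds its minimum by at least $\lambda\|\Theta-\Theta^g_\MAP\|_F^2/q$. So the coupling of (a) has the stated property, which settles the test risk. It also gives $\E\cR^g_\train(\Theta^g_\MAP)\le\E\cR^x_\train(\Theta^x_\MAP)+o(1)$, and the reverse bound is symmetric.

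(c) We have $I(\Theta_\star;Y\mid X)=-nq/2-\E\log\int\exp\big(-nq\cR^x_\train(\Theta)/2\sigma^2\big)\pi(d\Theta)$. For fixed $d$, the measure in the integral can be made finitely supported with arbitrarily small error. With independent centered Gumbel variables $\gamma_a$, one has $\log\sum_ae^{u_a}=\E\max_a(u_a+\gamma_a)$. Condition on $\Theta_\star$ and $\gamma$, and apply Theorem~\ref{thm:main} with radius $2R$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. Constants $C$ never depend on $d$, $n$, $q$ or $\rho$.

\paragraph{Reduction to regular data.}
Call $x$ \emph{regular} if $x=x'+\eta w'$, where $x'$ is $L$-generated, $w'$ is an independent standard Gaussian vector, and $L$ and $\eta\in(0,1]$ are fixed. Under Assumption~\ref{as:data}, $\E\|X\|^2\le Cn$, and $x$ has a regular approximation $x''$ with $\E\|X-X''\|^2\le C\eta^2n$. By Jensen's inequality, $x-x''$ has covariance at most $C\eta^2I_d$. Hence a Gaussian pair with the joint covariance of $(x,x'')$ satisfies $\E\|G-G''\|^2\le C\eta^2n$. Both MAP values change by at most $C\eta$ in $L^1$, with $C$ independent of $\eta$. So we may assume that $x$ is regular. Then $g$ is regular too, and constants may now depend on $L$ and $\eta$.

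We use four standard facts.
\begin{itemize}
\item[(F1)] Functions of $X$ that are $1$-Lipschitz for $\|\cdot\|_F$ are $C$-sub-Gaussian. Also $\P(\|X\|>C\sqrt n+t)\le e^{-t^2/C}$.
\item[(F2)] If a matrix $\widetilde X$ has law $\nu$, it can be coupled with $X$ so that $\E\|\widetilde X-X\|_F^2\le C\KL(\nu\,\|\,\mathrm{law}(X))$. This is Talagrand's inequality \cite{Tal}, pushed forward by a Lipschitz map.
\item[(F3)] For fixed $M$ with $\|M\|\le1$ and $|t|\le1/C$, we have $\log\E\exp\big(t(x'^\top Mx'-\E x'^\top Mx')\big)\le Ct^2d$ \cite{Ada}.
\item[(F4)] $\E\phi(U,U')\le I(U;U')+\E_{U'}\log\E_Ue^{\phi(U,U')}$, where the inner expectation uses the marginal law of $U$ (Donsker--Varadhan).
\end{itemize}

\paragraph{Splitting a law into diffuse pieces.}
Call a random $V\in\R^{d\times q}$ \emph{$\kappa$-diffuse} if
\[
\E e^{\langle H,V\rangle}\le e^{\|H\|_F^2/(2\kappa d)}\qquad\text{for all }H\in\R^{d\times q}.
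\]
The next lemma is in the spirit of the decompositions of Austin \cite{Aus} and Eldan \cite{Eld}. It follows from the classical optimality condition for mixture likelihoods \cite{Lin}.

\begin{lemma}\label{lem:split}
Let $\Theta\in\R^{d\times q}$ take finitely many values, and let $\kappa>0$. There is a random $\bar\Theta$ in their convex hull such that $I(\Theta;\bar\Theta)\le\frac{\kappa d}2\E\|\Theta\|_F^2$ and, given $\bar\Theta$, the matrix $\Theta-\bar\Theta$ is $\kappa$-diffuse.
\end{lemma}

\begin{proof}
Put $k(\Theta,z)=\exp(-\kappa d\|\Theta-z\|_F^2/2)$ and $Z(\Theta)=\int k(\Theta,z)\,m(dz)$. Choose a probability measure $m$ on the convex hull that maximizes $\E\log Z(\Theta)$. Perturbing $m$ towards a point mass gives
\begin{equation}\label{eq:kkt}
\E\big[k(\Theta,z)/Z(\Theta)\big]\le1
\end{equation}
for $z$ in the hull. This extends to all $z$, since projecting $z$ onto the hull increases $k$. The $m$-average of the left side is $1$, so equality holds $m$-almost everywhere.

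Given $\Theta$, draw $\bar\Theta$ from $k(\Theta,z)m(dz)/Z(\Theta)$. Then $\bar\Theta$ has law $m$, and conditioning on $\bar\Theta=z$ reweights the law of $\Theta$ by $k(\Theta,z)/Z(\Theta)$. Inequality \eqref{eq:kkt} at the point $z+H/(\kappa d)$ is exactly the diffuseness bound. Finally, $I(\Theta;\bar\Theta)=\E\log(k/Z)\le-\E\log Z$. Comparing $m$ with the point mass at $\E\Theta$ bounds this by $\frac{\kappa d}{2}\E\|\Theta\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:align}
If $V$ is $\kappa$-diffuse and $T$ is a random matrix with $d$ columns and $\|T\|\le1$, then
\[
\E\|TV\|^2\le\frac{C}{\kappa d}\big(\E\|T\|_F^2+q+I(T;V)\big).
\]
\end{lemma}

\begin{proof}
For deterministic $T$, a unit vector $u$ and an independent standard Gaussian $w$,
\[
\E e^{\kappa d\|TVu\|^2/4}=\E e^{\sqrt{\kappa d/2}\,\langle w,TVu\rangle}\le\E e^{\|T^\top w\|^2/4}\le e^{\|T\|_F^2/2}.
\]
A $\frac12$-net of the unit sphere of $\R^q$ gives $\E e^{\kappa d\|TV\|^2/16}\le5^qe^{\|T\|_F^2/2}$. Apply (F4).
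\end{proof}

\paragraph{Diffuse weights see a Gaussian Stein kernel.}
We write $Dh$ for the Jacobian of a vector field $h$.

\begin{lemma}\label{lem:stein}
For regular $x$ there is a matrix function $\tau=\tau(x)$ with $\|\tau\|\le C$ such that
\begin{equation}\label{eq:stein}
\E\langle x,h(x)\rangle=\E\tr\big(\tau\,Dh(x)\big)
\end{equation}
for all $C^1$ fields with $h$ and $Dh$ of polynomial growth. Moreover, every random matrix $M$ with $\|M\|\le1$ satisfies
\begin{equation}\label{eq:stable}
\big|\E\tr\big((\tau-\Sigma)M\big)\big|\le C\sqrt{d\,I(x;M)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x'=\varphi(w)$ and $w_t=tw+\sqrt{1-t^2}\,\widetilde w$, with $\widetilde w$ an independent copy of $w$. By the Gaussian covariance identity, as in \cite{Cha}, the kernel
\[
\tau'(x')=\int_0^1\E\big[D\varphi(w)D\varphi(w_t)^\top\mid x'\big]\,dt
\]
satisfies \eqref{eq:stein} for $x'$, and $\|\tau'\|\le L^2$. Therefore $\tau=\E[\tau'\mid x]+\eta^2I_d$ satisfies \eqref{eq:stein} for $x$.

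Let $\iota=I(x;M)$. The bound \eqref{eq:stable} is trivial if $\iota\ge d$, so assume $\iota<d$. We may take $M$ independent of $(x',w')$ given $x$. The left side of \eqref{eq:stable} is then $|\E\tr((\tau'-\Sigma')M)|$, where $\Sigma'$ is the covariance of $x'$. The map $x'\mapsto\E[M\mid x']$ is a Gaussian convolution, with $k$-th partial derivative $\E[Mw'_k\mid x']/\eta$. Applying the identity for $x'$ to $h(x')=\E[M\mid x']\,x'$ gives
\[
\E\,x'^\top Mx'=\E\tr(\tau'M)+\eta^{-1}\E\langle w',\tau'Mx'\rangle .
\]
By (F4), $\E\|\E[w'\mid x',M]\|^2\le2I(w';M\mid x')\le2\iota$. So the last term is at most $C\sqrt{d\iota}$ in absolute value. By (F3) and (F4), the left side is within $C\sqrt{d\iota}$ of $\E\tr(\Sigma'M)$.
\end{proof}

The matrix $\tau-\Sigma$ need not be small in any norm. The key step is that it becomes small when compressed by diffuse weights, even if they depend on $x$.

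\begin{lemma}\label{lem:key}
Let $q\le d$. Let $V^1,V^2$ each be $\kappa$-diffuse with norm at most $2R$; they may be dependent or equal. If $I(x;V^1,V^2)\le Aq$, then
\[
\E\big\|(V^2)^\top(\tau-\Sigma)V^1\big\|\le C_{A,\kappa}\,(q/d)^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $T(x)=\tau(x)-\Sigma$. From a fixed $\frac14$-net of the unit sphere with at most $9^q$ points, choose $u^1,u^2$ such that the norm in question is at most $2\langle V^2u^2,T(x)V^1u^1\rangle$. Then $W=(V^1,V^2,u^1,u^2)$ satisfies $I(x;W)\le Cq$.

Draw $x^{(1)},\dots,x^{(N)}$ independently from the law of $x$ given $W$, and put $\bar T=N^{-1}\sum_jT(x^{(j)})$. Each pair $(x^{(j)},W)$ has the law of $(x,W)$, so
\[
\E\langle V^2u^2,T(x)V^1u^1\rangle=\E\langle V^2u^2,\bar TV^1u^1\rangle\le2R\,\E\|\bar TV^1\|.
\]
Conditional independence gives $I(\bar T;V^1)\le CNq$, and $I(x^{(j)};x^{(k)})\le Cq$ for $j\ne k$. Applying \eqref{eq:stable} to each cross term yields $\E\|\bar T\|_F^2\le Cd/N+C\sqrt{dq}$. By Lemma~\ref{lem:align},
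\[
\E\|\bar TV^1\|^2\le C\big(1/N+\sqrt{q/d}+Nq/d\big).
\]
Take $N=\lceil\sqrt{d/q}\,\rceil$.
\end{proof}

\paragraph{Interpolation with a fixed law of the weights.}
Call a $C^2$ loss $\ell:\R^q\to[0,\infty)$ \emph{smooth} if, for a fixed constant $A$,
\[
\ell(r)\le A(q+\|r\|^2),\qquad\|\nabla\ell(r)\|^2+\|\nabla^2\ell(r)\|_*\le A(q+\ell(r)).
\]
The square loss $\|r\|^2$ is smooth. For $U\in\R^{n\times q}$ with rows $u_i$, put $\cL(U)=(nq)^{-1}\sum_i\ell(u_i)$. Then
\begin{equation}\label{eq:cont}
|\cL(U)-\cL(U')|\le\frac C{nq}\big(\sqrt{nq}+\|U\|_F+\|U'\|_F\big)\|U-U'\|_F .
\end{equation}
Fix $\bar\Theta$ with $\|\bar\Theta\|\le R$, and a finitely supported law $\mu$ on $\{\|V\|\le2R\}$. With $X$ and $G$ independent, define
\[
U_s(V)=X\bar\Theta+(X\cos s+G\sin s)V,\qquad \cT^x_s=\inf\E\,\cL(U_s(V)),
\]
where the infimum is over couplings of $(X,G)$ with $V\sim\mu$. Define $\cT^g_s$ in the same way, with $X$ replaced by an independent copy $G'$ of $G$. Prescribing the law of an optimizer in this way goes back to Fernique \cite{Fer}.

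\begin{proposition}\label{prop:interp}
Let $q=o(d)$, and fix $\kappa,B>0$. Then $\cT_0^x-\cT_{\pi/2}^x\to0$, uniformly over smooth losses, over $\bar\Theta$, and over $\kappa$-diffuse laws $\mu$ with at most $e^{Bdq}$ atoms.
\end{proposition}

\begin{proof}
Fix $\beta>0$. For real functions $\psi$ on the support of $\mu$, put
\[
\Phi_s(\psi)=\E\log\sum_Ve^{\psi(V)-\beta nq\cL(U_s(V))}-\int\psi\,d\mu,\qquad\Psi_s=\min_\psi\Phi_s(\psi).
\]
A minimizer $\psi_s$ exists because $\Phi_s$ is coercive modulo constants. Let $\langle\cdot\rangle$ denote the corresponding Gibbs average over $V$. The first-order condition says that \emph{a Gibbs sample, averaged over the data, has law exactly $\mu$}.

By the Gibbs variational principle, $\Psi_s\ge H(V\mid X,G)-\beta nq\,\E\cL(U_s(V))$ for every coupling, with equality for the Gibbs coupling. The entropy lies in $[0,Bdq]$, so
\begin{equation}\label{eq:ent}
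\big|\cT^x_s+\Psi_s/(\beta nq)\big|\le Bd/(\beta n).
\end{equation}

We now absorb $\beta$ into $\ell$ and let constants depend on $\beta$ and $\kappa$. For fixed $d$, the derivative $\partial_s\Phi_s$ is bounded uniformly in $\psi$. Thus $\Psi_s$ is Lipschitz, and for almost every $s$,
\[
\Psi_s'=(\partial_s\Phi_s)(\psi_s)=\sum_{i=1}^n\E\big[(g_i\cos s-x_i\sin s)^\top h_i\big],\qquad h_i=-\big\langle V\nabla\ell(r_i)\big\rangle,
\]
where $r_i$ is row $i$ of $U_s(V)$. Fix $i$ and drop it from the notation. Let $V^1,V^2$ be independent Gibbs samples, with rows $r^1,r^2$, and put
\[
B_1=\nabla\ell(r^1)\nabla\ell(r^1)^\top-\nabla^2\ell(r^1),\qquad B_2=-\nabla\ell(r^1)\nabla\ell(r^2)^\top .
\]
Differentiation gives
\[
D_xh=\sum_{b=1}^2\big\langle V^1B_b(\bar\Theta+V^b\cos s)^\top\big\rangle,\qquad
D_gh=\sin s\sum_{b=1}^2\big\langle V^1B_b(V^b)^\top\big\rangle .
\]
By \eqref{eq:stein} and Gaussian integration by parts, the $i$-th term of $\Psi_s'$ equals
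\begin{equation}\label{eq:term}
-\sin s\sum_{b=1}^2\E\tr\Big(B_b\Big[\cos s\,(V^b)^\top(\tau-\Sigma)V^1+\bar\Theta^\top\tau V^1\Big]\Big).
\end{equation}

Let $\langle\cdot\rangle_0$ be the Gibbs average with row $i$ deleted. Its measure is independent of $(x,g)$, so $\E\langle\ell(r)^2\rangle_0\le Cq^2$. Restoring the row reweights it by $e^{-\ell(r)}$. This has two consequences.

First, the weight decreases with $\ell$, so $\langle\ell^2\rangle\le\langle\ell^2\rangle_0$. Hence $\E\|B_b\|_*^2\le Cq^2$.

Second, the relative entropy of the full Gibbs measure with respect to the deleted one is $-\langle\ell\rangle-\log\langle e^{-\ell}\rangle_0\le\langle\ell\rangle_0$. Hence
\[
I(x;V^1,V^2)\le I(x,g;V^1,V^2\mid\text{other rows})\le2\E\langle\ell\rangle_0\le Cq.
\]

Each $V^b$ has law $\mu$, so Lemma~\ref{lem:key} applies to the first matrix in the square bracket of \eqref{eq:term}. For the second, $\|\bar\Theta^\top\tau\|_F^2\le Cq$, and Lemma~\ref{lem:align} gives $\E\|\bar\Theta^\top\tau V^1\|^2\le Cq/d$. The operator norm of the bracket is bounded, so its second moment is at most $C(q/d)^{1/4}$. By Cauchy--Schwarz, $|\Psi'_s|\le Cnq(q/d)^{1/8}$. Integrate in $s$, use \eqref{eq:ent}, and let $d\to\infty$ and then $\beta\to\infty$.
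\end{proof}

\paragraph{Weights of bounded operator norm.}
Let $\cS$ be a convex subset of $\{\Theta\in\R^{d\times q}:\|\Theta\|\le R\}$. Let $(\ell_\alpha)$ be a family of $e^{o(dq)}$ losses. For a penalty $\rho(\alpha,\Theta)$, put
\begin{equation}\label{eq:F}
\cF_x(\rho)=\inf_{\alpha,\ \Theta\in\cS}\big\{\cL_\alpha(X\Theta)+\rho(\alpha,\Theta)\big\}.
\end{equation}
Since penalties are arbitrary, we may always \emph{round} the variable to a finite set, assigning to each point the infimum of $\rho$ over its preimage. This changes the optimal value by at most the largest change in the loss.

\begin{proposition}\label{prop:flat}
Let $q=o(d)$ and let the losses be smooth. Let $\Delta_0$ be the supremum of $|\cT^x_{\pi/2}-\cT^g_{\pi/2}|$ over $\alpha$, $\bar\Theta\in\cS$ and $\mu$. Then
\[
\sup_\rho|\E\cF_x(\rho)-\E\cF_g(\rho)|\le\Delta_0+o(1).
\]
For the square loss, $\Delta_0\le C(q/n)^{1/4}$.
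\end{proposition}

\begin{proof}
Round $\Theta$ to a $\delta\sqrt q$-net of $\cS$ in Frobenius norm, with at most $(1+2R/\delta)^{dq}$ points. By \eqref{eq:cont} and (F1), this costs $C\delta$ in expectation. Let $(\alpha,\Theta)$ be a minimizer for the data $X$. Apply Lemma~\ref{lem:split} to the law of $\Theta$ given $\alpha$, drawing $\bar\Theta$ independently of $X$ given $(\alpha,\Theta)$. Then
\[
I(X;\alpha,\bar\Theta)\le\kappa R^2dq/2+o(dq).
\]
By (F2), applied given $(\alpha,\bar\Theta)$, there is $\widetilde X$ with the law of $X$, independent of $(\alpha,\bar\Theta)$, such that $\E\|X-\widetilde X\|_F^2\le C\kappa dq$ for large $d$. Since $\|\Theta\|\le R$, replacing $X$ by $\widetilde X$ changes $\E\cL_\alpha(X\Theta)$ by at most $C\sqrt\kappa$. These constants do not depend on $\delta$ or $\kappa$.

Condition on $(\alpha,\bar\Theta)$, and let $\mu$ be the conditional law of $\Theta-\bar\Theta$. Proposition~\ref{prop:interp}, applied to $x$ and to $g$, gives
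\[
\E[\cL_\alpha(\widetilde X\Theta)\mid\alpha,\bar\Theta]\ge\cT_0^x\ge\cT_0^g-\Delta_0-o(1).
\]
Any coupling yields a feasible point of the Gaussian problem, so $\cT^g_0+\E[\rho\mid\alpha,\bar\Theta]\ge\E\cF_g(\rho)$ for the rounded problem. Altogether,
\[
\E\cF_x(\rho)\ge\E\cF_g(\rho)-\Delta_0-C\delta-C\sqrt\kappa-o(1).
\]
The reverse inequality is symmetric. Let $d\to\infty$ and then $\delta,\kappa\to0$.

For the square loss, take any coupling $(X,G,V)$ and an independent $G'$. Let $P$ and $P'$ be the $q\times q$ Gram matrices of $X\bar\Theta$ and $G'\bar\Theta$. They have equal means, and their entries have variance $O(n)$. The polar decompositions give an orthogonal $n\times n$ matrix $O=O(X,G')$ such that, by the Powers--St{\o}rmer inequality,
\[
\E\|OX\bar\Theta-G'\bar\Theta\|_F^2=\E\|P^{1/2}-P'^{1/2}\|_F^2\le\E\|P-P'\|_*\le Cq^{3/2}n^{1/2}.
\]
The pair $(G',OG)$ has the law of $(G',G)$, and $\|X\bar\Theta+GV\|_F=\|OX\bar\Theta+OGV\|_F$. By \eqref{eq:cont}, $\cT^g_{\pi/2}\le\cT^x_{\pi/2}+C(q/n)^{1/4}$. The reverse inequality is again symmetric.
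\end{proof}

\paragraph{From the operator norm to the Frobenius norm.}
Matrices in $\cB$ can have singular values on many scales. We treat these scales one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Append the $q$ standardized noise coordinates to $x$, and append the block $\sigma I_q$ to $\Theta_\star-\Theta$. The data remain regular, and we still call their dimension $d$. After rescaling, the problem is
\[
\inf\big\{\tr(X^\top XM)/n+\rho(M):\ M\succeq0,\ \operatorname{rank}M\le q,\ \tr M\le1\big\}.
\]
Replace $X$ by its Frobenius projection onto $\{\|X\|\le C\sqrt n\}$. This map is $1$-Lipschitz. By (F1), it changes $X^\top X/n$ by $o(1)$ in expected operator norm.

\emph{Separating the scales.} Fix an integer $K\ge2$. Order the eigenvalues of $M$ decreasingly, and let level $l\ge0$ consist of those with index in $[K^l,K^{l+1})$. For some $a\in\{0,\dots,K-1\}$, the levels congruent to $a$ modulo $K$ have total trace at most $1/K$. Delete them. Put $l_j=a+(j-1)K$. What remains is $\sum_{j=0}^JM_j$, where $M_j$ collects the levels strictly between $l_j$ and $l_{j+1}$, and $J=\lceil\log_2d\rceil+1$.

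Let $t_j$ be the trace of the original levels in $[l_j,l_{j+1})$, rounded up to a positive multiple of $1/(J+1)$. Then $\sum_jt_j\le2$. For $j\ge1$, each eigenvalue of $M_j$ is at most the average eigenvalue of level $l_j$. Hence $M_j=\Theta_j\Theta_j^\top$, where $\Theta_j$ has $q_j=\min(q,K^{l_{j+1}})$ columns and
\begin{equation}\label{eq:scale}
\|\Theta_j\|_F^2\le t_j,\qquad\|\Theta_j\|^2\le2t_jK^{-l_j-1}\le2K^{K}t_j/q_j .
\end{equation}
This also holds for $j=0$, since $l_0\le-1$. Round $\Theta_j$ to a net of the set \eqref{eq:scale} with Frobenius mesh $\sqrt{t_j}/K$ and at most $(3K)^{dq_j}$ points. Deletion and rounding change $M$ by at most $5/K$ in nuclear norm, and the optimal value by at most $C/K$.

\emph{Eliminating the scales.} Fix a profile $p=(a,t_0,\dots,t_J)$. Its problem is to minimize $\sum_j\|X\Theta_j\|_F^2/n+\rho_J(\Theta_0,\dots,\Theta_J)$ over the nets, where $\rho_J$ is the rounded penalty. Define, backwards in $j$,
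\[
\rho_{j-1}(\Theta_0,\dots,\Theta_{j-1})=\E\min_{\Theta_j}\big\{\|G\Theta_j\|_F^2/n+\rho_j(\Theta_0,\dots,\Theta_j)\big\}.
\]
Arguments at which this is infinite are infeasible for all data, and we discard them. Consider the same minimum with $X$ in place of $G$. By \eqref{eq:scale}, Proposition~\ref{prop:flat} applies to $\sqrt{q_j/t_j}\,\Theta_j$. So the expectation changes by at most $t_j\,o(1)$, uniformly in $j$ and in the remaining arguments.

As a function of $X$, this minimum has Lipschitz constant at most
\[
C\max\|\Theta_j\|_F\|\Theta_j\|/\sqrt n\le Ct_jK^{-(l_j+1)/2}/\sqrt n .
\]
For $j\ge1$, the number of choices of $(\Theta_0,\dots,\Theta_{j-1})$ is at most $\exp(2dK^{l_j}\log3K)$. By (F1), the largest deviation from the mean over these choices has expectation at most $Ct_j\sqrt{(\log K)/K}$. For $j=0$ there is one choice, and the expected deviation is $o(1)$. Eliminating $\Theta_J,\dots,\Theta_0$ in turn shows that the value for profile $p$ is within $C\sqrt{(\log K)/K}+o(1)$ of the number $\rho_{-1}$, in $L^1$.

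There are $e^{O(\log^2d)}$ profiles, and the value for each is $C/\sqrt n$-Lipschitz in $X$. By (F1), the largest deviation of these values from their means is $o(1)$ in $L^1$. Thus the overall value is within $C\sqrt{(\log K)/K}+o(1)$ of $\min_p\rho_{-1}$ in $L^1$. The same argument applies to $G$ and gives the same number. Let $d\to\infty$ and then $K\to\infty$.
\end{proof}

\section{Special Case of Discrete Data}

Discrete data show that the condition $q=o(d)$ cannot be relaxed.

\begin{theorem}[Failure of universality]\label{thm:fail}
Let Assumption~\ref{as:prop} hold, with $\Sigma=I_d$, $\sigma=0$ and $R=1$. Suppose that $x$ takes at most $e^{A\min(q,d)}$ values, for a fixed $A$. Then
\[
\liminf_{d\to\infty}\ \sup_{\Theta_\star,\,\rho}\big|\E\cE_x(\rho)-\E\cE_g(\rho)\big|>0 .
\]
\end{theorem}

\begin{proof}
We may assume $q\le d/4$, by freezing the extra columns at zero and rescaling the others. Let $\Theta_\star$ consist of the first $q$ basis vectors, and let $\rho_1(\Theta)=\|\Theta\|_F^2/q$. The ridge solution is $\Theta_\star-Q\Theta_\star\in\cB$, where $Q=(I_d+X^\top X/n)^{-1}$. Let $\mathcal K$ be the set of its possible values under the discrete law, so $|\mathcal K|\le e^{Aqn}$. Let $\rho_2$ equal $\rho_1$ on $\mathcal K$ and $+\infty$ elsewhere. Then $\cE_x(\rho_2)=\cE_x(\rho_1)$. By strong convexity,
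\[
\cE_g(\rho_2)\ge\cE_g(\rho_1)+\operatorname{dist}_F(\Theta^g,\mathcal K)^2/q,
\]
where $\Theta^g$ is the Gaussian ridge solution. If the last term has expectation bounded away from zero, then one of $\rho_1,\rho_2$ proves the theorem.

For Gaussian data, let $B$ consist of the last $d-q$ rows of $\Theta^g$. Then $\|B\|\le1$, and the law of $B$ is invariant under left rotations. Rotation invariance of $Q$ gives
\[
\E\|B\|_F^2=q(d-q)\,\E Q_{12}^2=q(d-q)\,\frac{\E[\tr Q^2-(\tr Q)^2/d]}{(d-1)(d+2)}\ge3bq
\]
for some $b>0$ and all large $d$, because the Marchenko--Pastur law is not a point mass. So with probability at least $b$ we have $\|B\|_F^2\ge2bq$. On this event, $B$ has $k=\lceil bq\rceil$ singular values $s_i\ge\sqrt b$.

Condition on such a value of $B^\top B$, and write $Bv_i=s_iu_i$. The vectors $u_1,\dots,u_k$ form a uniform orthonormal frame. Fix a matrix $B'$. If $\|B-B'\|_F^2\le\delta^2bk/2$, then at least half of the $u_i$ lie within $\delta$ of $B'v_i/s_i$. Given any of the others, each $u_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. It therefore lies within $\delta$ of a given point with probability at most $(2\delta)^{d/2-1}$, for small $\delta$. So the event has probability at most $2^k(2\delta)^{kd/5}$.

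For a small fixed $\delta$, the union of these events over $\mathcal K$ has probability $o(1)$. Hence $\E\operatorname{dist}_F(\Theta^g,\mathcal K)^2/q\ge(b-o(1))\delta^2b^2/2$.
\end{proof}

\paragraph{The exact threshold.}
The uniform law on $\{\pm1\}^d$ satisfies Assumption~\ref{as:data} and has $2^d$ atoms. By Theorems~\ref{thm:main} and~\ref{thm:fail}, it is universal for all priors and noise levels \emph{if and only if $q=o(d)$}. Discreteness and the absence of noise are not essential. MAP values are continuous in $\sigma$ and in $X/\sqrt n$ for the operator norm, uniformly in $\rho$. So when $q/d$ is bounded below, the gap persists for small fixed $\sigma>0$, and for the generated data $x_j=\tanh(Lw_j)$ with large fixed $L$.

\paragraph{Spectral universality is not enough.}
The quadratic features $x=(s_is_j)_{i<j}$ of $k$ random signs obey the Marchenko--Pastur law \cite{BVZ}. They take at most $2^k$ values, with $k\sim\sqrt{2d}$. For them, universality over all priors already fails at $q\asymp\sqrt d$.

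\section{Extension to a General Loss}

For other losses, non-Gaussian projections do matter. Below the threshold they are the only obstruction. Consider problem \eqref{eq:F}, with $\cS$ convex and bounded in operator norm. Let the losses be nonnegative and $\sqrt q$-Lipschitz, with $\ell_\alpha(0)\le q$. With $W_1$ the Wasserstein distance between laws, put
\[
\Delta=q^{-1/2}\sup_{\Theta\in\cS}W_1\big(\Theta^\top x,\ \Theta^\top g\big).
\]
This quantity involves only fixed weights and a single sample.

\begin{theorem}[General losses]\label{thm:loss}
Under Assumptions~\ref{as:data} and~\ref{as:prop}, if $q=o(d)$, then
\[
\Delta/2\ \le\ \sup\big|\E\cF_x(\rho)-\E\cF_g(\rho)\big|\ \le\ \Delta+o(1).
\]
The supremum is over all penalties and all such families of losses of a given size $e^{o(dq)}$. In particular, universality holds if and only if $\Delta\to0$.
\end{theorem}

\begin{proof}
For the lower bound, let $\rho$ be finite at a single $\Theta$. Take as the loss $\sqrt q\,\phi_+$ or $\sqrt q\,\phi_-$, where $\phi$ is $1$-Lipschitz with $\phi(0)=0$, and use the dual formula for $W_1$.

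For the upper bound, passing to regular data changes $\Delta$ and both values by $O(\eta)$. Next replace $\ell$ by $\ell^\delta(r)=\E\ell(r+\delta w)$, with $w$ standard Gaussian. This changes $\cL$ by at most $\delta$ and preserves the Lipschitz constant. Moreover, $\nabla^2\ell^\delta(r)=\E[\nabla\ell(r+\delta w)w^\top]/\delta$ has nuclear norm at most $q/\delta$. So $\ell^\delta$ is smooth and Proposition~\ref{prop:flat} applies.

It remains to show $\Delta_0\le\Delta$. Given a coupling $(X,G,V)$, generate each row $g_i'$ from $x_i$ and fresh randomness, so that $\bar\Theta^\top x_i$ and $\bar\Theta^\top g_i'$ are optimally coupled. Then $G'$ is independent of $G$, and
\[
\E|\cL(X\bar\Theta+GV)-\cL(G'\bar\Theta+GV)|\le\Delta.
\]
The same construction works in the other direction. Let $d\to\infty$ and then $\delta,\eta\to0$.
\end{proof}

\paragraph{Networks of growing width.}
Let $\Theta$ be the first layer of a network with width $q$, bounded depth, Lipschitz activations and bounded operator norms. Scale the output by $q^{-1/2}$ and use a Lipschitz loss. The upper layers have $O(q^2)$ parameters. At any fixed accuracy they give $e^{O(q^2)}=e^{o(dq)}$ losses $\ell_\alpha$, so Theorem~\ref{thm:loss} covers the training of all layers. A teacher network of the same kind is included as additional frozen columns of $\Theta$.

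For example, suppose $x$ has i.i.d.\ coordinates with four moments and the entries of $\Theta$ are $O(d^{-1/2})$, as with binary weights. After the approximation in Assumption~\ref{as:data}, $\tau$ is diagonal with independent bounded entries. Thus $\E\|\Theta^\top(\tau-\Sigma)\Theta\|_F^2\le Cq^2/d=o(q)$. Adding a small Gaussian noise and bounding the Wasserstein distance by the Stein discrepancy \cite{LNP} gives $\Delta\to0$ for every $q=o(d)$.

\section{Conclusion and Outlook}

For generated data and $o(d)$ outputs, regression with any prior reduces to regression with Gaussian data, and this range of $q$ is optimal. The result is a reduction: it transfers Gaussian formulas where they exist, and it also holds for priors with no known formula. Two questions remain open. We have not shown that the concentration inequality assumed in \cite{TS} suffices by itself, since our proof uses a bounded Stein kernel. We also do not know whether data with $k\ll d$ latent variables, such as polynomial features, remain universal for all $q=o(k)$, which would match Theorem~\ref{thm:fail}.

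\end{document}
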